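# Sharp Delay Limits for Plants That Are State Feedback Equivalent to Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimal square plant with no zero at the origin which, after an output transformation, has relative degree at most two and is weakly minimum phase. Such a plant is known to be stabilizable against strictly negative imaginary (SNI) uncertainty with any prescribed DC gain bound. In this paper, we determine how much of this robustness survives a delay $h>0$ in the controller. Let $\kappa(h)$ be twice the least work needed to move the output of the uncontrolled plant from rest through a unit distance in time $h$, or zero if this is not positive. We show that no linear controller with delay $h$ gives robust exponential stability for a DC gain bound above $\kappa(h)$, even if it is time-varying and measures both the state and the output of the uncertainty. For all delays except at most one, every smaller bound is achieved by a finite-dimensional sampled-data state feedback. Under a strict damping condition, a time-invariant controller suffices and $\kappa(h)$ is given by a Riccati differential equation. Examples show that the margin can fall from infinity to zero under an arbitrarily small delay.

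## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] deals with the robust control of structures whose force actuators are colocated with position sensors. Its appeal is that little needs to be known about the uncertainty. The positive feedback loop of a strictly proper NI system and a strictly negative imaginary (SNI) system with positive semidefinite feedthrough is stable whenever the DC loop gain is below one [3]. Conversely, a stable rational system that tolerates all such uncertainties with a given DC gain bound must be NI [4, Theorem 8].

Shi, Petersen and Vladimirov [5] determined which minimal plants without a zero at the origin can be made NI by state feedback. After an output transformation, the plant must have relative degree at most two and be weakly minimum phase. The same plants can be made output strictly negative imaginary (OSNI). They can also be stabilized against SNI uncertainty with *any* prescribed DC gain bound [5, Theorem 4]. The control law is $u=K_xx+K_ww$, where $w$ is the output of the uncertainty, so it reacts instantly to both $x$ and $w$.

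In this paper, we ask how far these results extend to controllers that need a time $h>0$ to react. Let $\mu(h)$ be the supremum of the DC gain bounds for which some linear controller with delay $h$ gives robust exponential stability. The controller may be time-varying and infinite-dimensional, and it may use both $x$ and $w$. For every plant in the above class, and every $h$ with at most one exception, we prove that

$$\mu(h)=\kappa(h):=\max\Big\{0,\ \inf\Big\{2\int_0^h w^T\dot y\,dt:\ u=0,\ x(0)=0,\ |y(h)|=1\Big\}\Big\}.$$

The bound $\mu(h)\le\kappa(h)$ holds at the exceptional delay too.

Expand the inverse of the plant as $Ms^2+Ds+K+O(1/s)$, and put $R=D+D^T$. The plants of [5] then fall into three groups.

1. If $M=M^T\ge0$ or $R\ge0$ fails, then $\mu(h)=0$ for all $h>0$. The numerical example of [5] is in this group.
2. If both hold and $R$ is singular, then $\mu(h)$ stays bounded as $h\to0$. For a free mass it is zero.
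3. If $M=M^T\ge0$ and $R>0$, then $\mu(h)=\lambda_{\min}(R)/h+O(1)$ as $h\to0$.

Two earlier lines of work are close to this one. In haptics, the stiffness of a passive virtual wall on a single mass and damper is limited by the ratio of damping to sampling period or delay [6], [7]. In $H_\infty$ control with dead time, optimal performance is characterized, under regularity assumptions, through problems on a horizon of length $h$ [8], [9].

The contribution here is an exact robust stabilization margin for the whole multivariable class of [5]. This includes mixed relative degrees, imaginary zeros and lossless plants, where no strict frequency inequality need be available. The upper bound does not follow from [4], because time-varying controllers can improve other stability margins [10]. Our construction uses the classical extension of positive definite functions and Toeplitz matrices [11], [12]. Averaging a time-varying loop over time shifts is also a known idea; see [13]. We combine it with Liouville's formula, so that only time-invariant uncertainties are needed.

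Section II collects background results. Section III treats delayed feedback equivalence to an NI system and computes $\kappa$. Section IV proves the main result, Theorem 3. Section V treats OSNI systems and time-invariant controllers. Examples are given in Section VI, and Section VII concludes.

**Notation:** $|\cdot|$ is the Euclidean norm or its induced matrix norm. $M^+$ is the pseudoinverse of $M$, and a superscript $*$ denotes an adjoint. The Laplace transform of $g$ is $\hat g$, and $(g*w)(t)=\int_0^tg(t-\tau)w(\tau)d\tau$. Inputs are locally square integrable.

## II. PRELIMINARIES

**Definition 1** (Stable NI and SNI Systems) [1], [3]. A real, stable, square transfer matrix $\Delta(s)$ is NI if $j[\Delta(j\omega)-\Delta(j\omega)^*]\ge0$ for all $\omega>0$. It is SNI if this matrix is positive definite for all $\omega>0$.

**Lemma 1** (NI Lemma) [3]. A stable minimal realization $(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ is NI if and only if $D_\Delta=D_\Delta^T$ and some $Y=Y^T>0$ satisfies $A_\Delta Y+YA_\Delta^T\le0$ and $B_\Delta=-A_\Delta YC_\Delta^T$.

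**Lemma 2** (Toeplitz Extension; see [12]). Let $T_{-N},\dots,T_N$ be real square matrices with $T_{-i}=T_i^T$ and $[T_{k-l}]_{k,l=0}^N\ge0$. Then there are real matrices $S$ and $L$ with $|S|\le1$ and $T_i=L^TS^iL$ for $0\le i\le N$.

*Proof:* Factor $T_{k-l}=L_k^TL_l$. By the Toeplitz structure, $\sum_{k=1}^NL_ka_k\mapsto\sum_{k=1}^NL_{k-1}a_k$ is a well-defined isometry on a subspace. Let $S$ be its extension by zero on the orthogonal complement, and let $L=L_N$. ∎

The next lemma is the usual dissipation property of NI systems. We prove it because we need it without rationality.

**Lemma 3** (Work Inequality). Let $g$ be a real, measurable, exponentially decaying impulse response, and let $\gamma>0$. Suppose $\hat g$ is NI and $\gamma e^T\hat g(0)e\le1$ for all real unit vectors $e$. Then, for every $C^1$ input $w$ with $w(0)=0$, the output $y=g*w$ satisfies

$$2\int_0^tw^T\dot y\,d\tau\ \ge\ \gamma|y(t)|^2 .\tag{1}$$

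*Proof:* The matrix $j[\hat g(0)-\hat g(0)^T]$ is positive semidefinite with zero trace, so $\hat g(0)$ is symmetric. For $t\ge0$, put $Z(t)=\int_t^\infty g$ and $Z(-t)=Z(t)^T$. This continuous function has Fourier transform $j[\hat g(j\omega)-\hat g(j\omega)^*]/\omega\ge0$. Hence $\iint d\nu(a)^TZ(a-b)\,d\nu(b)\ge0$ for every finite real vector measure $\nu$.

Integration by parts gives $y=Z(0)w-Z*\dot w$. Let $\nu$ have density $\dot w$ on $[0,t]$ and an atom $\gamma y(t)-w(t)$ at $t$. After another integration by parts, the double integral equals

$$2\int_0^tw^T\dot y\,d\tau-2\gamma|y(t)|^2+\gamma^2y(t)^T\hat g(0)y(t).$$

Its nonnegativity implies (1). ∎

**Lemma 4** (Weakly Coupled Modes). Let $\Omega=-\Omega^T\in\mathbb R^{r\times r}$ and $0\le a\le\epsilon$. Let $f$ be a real measurable kernel with $|f(t,\tau)|\le ce^{-\alpha(t-\tau)}$, where $\alpha>0$. Suppose

$$\dot\Xi(t)=(\Omega-aI)\Xi(t)+\epsilon\int_0^tf(t,\tau)\Xi(\tau)d\tau,\qquad\Xi(0)=I,\tag{2}$$

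has a bounded $C^1$ solution on $[0,\infty)$. There are $\epsilon_0,c_1>0$, depending only on $r,c,\alpha$, such that $0<\epsilon\le\epsilon_0$ implies

$$\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^t\operatorname{tr}\big[f(t,\tau)e^{-\Omega(t-\tau)}\big]d\tau\,dt\le\frac{ra}{\epsilon}+c_1\epsilon.\tag{3}$$

*Proof:* Put $b=2+2c/\alpha$, $\epsilon_0=\alpha/(2b)$ and $\Psi=\dot\Xi\Xi^{-1}-\Omega$. As long as $|\Psi|\le b\epsilon$ on $[0,t]$, the matrix $\Xi$ stays invertible, and Gronwall's inequality gives

$$|\Xi(\tau)\Xi(t)^{-1}-e^{-\Omega(t-\tau)}|\le e^{b\epsilon(t-\tau)}-1,\qquad0\le\tau\le t.$$

Then (2) yields $|\Psi(t)|\le\epsilon+\epsilon c/(\alpha-b\epsilon)<b\epsilon$. By continuity, these estimates hold for all $t$. Therefore

$$\Big|\Psi(t)+aI-\epsilon\int_0^tf(t,\tau)e^{-\Omega(t-\tau)}d\tau\Big|\le\frac{2bc\,\epsilon^2}{\alpha^2}.$$

By Liouville's formula, $\int_0^T\operatorname{tr}\Psi\,dt=\log\det\Xi(T)$, which is bounded above. This gives (3). ∎

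## III. DELAYED FEEDBACK EQUIVALENCE TO AN NI SYSTEM

We study the plant

$$\dot x=Ax+B(u+w),\qquad y=Cx,\tag{4}$$

where $u,w,y\in\mathbb R^p$, and write $G(s)=C(sI-A)^{-1}B$. The following hypotheses, which are those of [5, Theorem 4], are in force for the rest of the paper.

**Assumption 1.** The plant is minimal, has $\operatorname{rank}B=\operatorname{rank}C=p$, and has no zero at the origin. For some nonsingular $T_y$, the system $(A,B,T_yC)$ has a relative degree vector with entries in $\{1,2\}$ and Lyapunov stable zero dynamics.

**Definition 2.** A *controller with delay* $h>0$ is a map $(x,w)\mapsto u$ such that $u=0$ on $[0,h]$, and the restriction of $u$ to $[0,t+h]$ depends only on that of $(x,w)$ to $[0,t]$. It is *linear* if this map is linear. It *renders the plant NI with level* $\gamma>0$ if, for $x(0)=0$, the closed loop satisfies (1) for all $w$ and all $t$.

Such a closed loop has a unique solution, obtained in steps of length $h$. By Lemma 3, the level plays the role of the inverse DC gain.

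The number $\kappa(h)$ of Section I is the largest $\gamma>0$ for which the uncontrolled plant, started from rest, satisfies (1) at $t=h$ for all $w$. It is zero if there is no such $\gamma$. Since an input can be postponed, $\kappa$ is nonincreasing. Define

$$h_*=\sup\{h>0:\kappa(h)>0\}\in[0,\infty],$$

where $\sup\emptyset=0$. We first rewrite the plant with the output velocity as its driving variable.

**Lemma 5.** In suitable state coordinates $(\xi,m)$, the plant (4) is equivalent to

$$\dot\xi=F\xi+Ev,\qquad m=Mv,\qquad\dot m+Dv+H\xi=u+w.\tag{5}$$

Here $v=\dot y$, $\xi=(y,z_a,z_b)$, and $m$ ranges over the image of $M$. Also $F=\operatorname{diag}(0,F_a,F_b)$, where $F_a$ is skew-symmetric and $F_b$ is Hurwitz. The pair $(F,E)$ is controllable.

*Proof:* By [5, Lemma 12], there are coordinates $(z,x_1,x_2,x_3)$ with $T_yy=(x_1,x_2)$, $\dot x_2=x_3$ and

$$\dot z=A_{00}z+A_{01}x_1+A_{02}x_2+A_{03}x_3.$$

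Moreover, $(\dot x_1,\dot x_3)$ equals $T_u(u+w)$ plus a linear function of the state, where $T_u$ is nonsingular.

Thus $(\dot x_1,x_3)=T_yv$. Put $m=T_u^{-1}(0,x_3)$. By Assumption 1, $A_{00}$ is nonsingular and similar to a matrix $\operatorname{diag}(F_a,F_b)$ of the stated kind. Replacing $z$ by $z+A_{00}^{-1}(A_{01}x_1+A_{02}x_2)$ and applying this similarity gives (5). Every $\xi$ is reachable in (4), so $(F,E)$ is controllable. ∎

It follows that $G(s)^{-1}=Ms^2+Ds+K+O(1/s)$ with $K=HE$. Put $R=D+D^T$. For $v\in L^2(0,t)$, let $\xi$ solve $\dot\xi=F\xi+Ev$ with $\xi(0)=0$, and define

$$J_t(v)=\int_0^t\big(v^TRv+2v^TH\xi\big)d\tau.\tag{6}$$

A constant $v=e$ gives $y(t)=te$ and

$$J_t(e)=t\,e^TRe+t^2e^TKe+O(t^3).\tag{7}$$

**Lemma 6.** If $h_*>0$, then $M=M^T\ge0$ and $R\ge0$. If $M=M^T\ge0$ and $\gamma>0$, then $\gamma\le\kappa(h)$ if and only if $J_h(v)\ge\gamma|y(h)|^2$ for all $v\in L^2(0,h)$.

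*Proof:* By (5), each smooth $v$ with $v(0)=0$ is produced from rest by some $w$, with $u=0$. Suppose $h_*>0$, and take $v(\tau)=\phi(\tau/t)$ in (1). Letting $t\to0$ shows that $\int_0^1\phi^TM\dot\phi\ge0$ for every smooth $\phi$ with $\phi(0)=0$. Reversing a closed path changes the sign of this integral, so it vanishes on closed paths. This forces $M=M^T$. The integral then equals $\frac12\phi(1)^TM\phi(1)$, so $M\ge0$.

If $M=M^T\ge0$, every uncontrolled trajectory from rest satisfies

$$2\int_0^hw^Tv\,dt=m(h)^TM^+m(h)+J_h(v).$$

The first term is nonnegative. It vanishes for smooth $v$ with compact support in $(0,h)$, and these are dense in $L^2$. This proves the equivalence. Finally, (7) gives $R\ge0$ when $h_*>0$. ∎

For $0<t<h_*$, define the finite-horizon required supply (compare [14]) by

$$\zeta^TP(t)\zeta=\inf\{J_t(v):\xi(t)=\zeta\}.$$

The right side is the infimum of a nonnegative quadratic form over the fibres of a linear surjection, so it is a quadratic form. The matrix $P(t)\ge0$ is nonincreasing in $t$. The next lemma supplies the slack that our construction needs, even when $R$ is singular.

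**Lemma 7.** If $0<h<h_*$, then $P(h)>0$ and $\kappa$ is right-continuous at $h$.

*Proof:* Fix $\tau_0>0$ with $h+\tau_0<h_*$. Suppose $P(h)\zeta=0$. The $y$-component of $\zeta$ is zero, since $\kappa(h)>0$. Steering to $\zeta$ in time $h$ and then applying any $v\in L^2(0,\tau_0)$ shows that

$$0\le2\int_0^{\tau_0}v^THe^{Ft}\zeta\,dt+J_{\tau_0}(v).$$

Scaling $v$ gives $He^{Ft}\zeta\equiv0$. Thus $\xi=e^{Ft}\zeta$, $m=0$ is an unforced solution of (5) with zero output. Observability gives $\zeta=0$.

Next, choose $a\in(0,h)$ at which the monotone function $P$ is continuous, and fix $\theta\in(0,1)$. As $\tau\downarrow0$, the matrix $P(a)-P(a+\tau)$ tends to zero while lying between $0$ and $P(a)-P(a+\tau_0)$. In particular, it vanishes on the kernel of the latter. Hence, for small $\tau>0$,

$$P(a+\tau)\ge(1-\theta)P(a)+\theta P(a+\tau_0).$$

Given $v\in L^2(0,h+\tau)$, let $\zeta=\xi(a+\tau)$, and let $J'$ be the part of the integral (6) over the last $h-a$ time units. Concatenation of inputs gives

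$$\zeta^TP(a)\zeta+J'\ge\kappa(h)|y(h+\tau)|^2,\qquad\zeta^TP(a+\tau_0)\zeta+J'\ge0.$$

Since $J_{h+\tau}(v)\ge\zeta^TP(a+\tau)\zeta+J'$, we obtain $\kappa(h+\tau)\ge(1-\theta)\kappa(h)$. ∎

We now construct the controller. Fix $0<h<h_*$ and $0<\gamma<\kappa(h)$. By Lemma 7, there is an integer $N$ such that $\delta=h/N$ satisfies $h+\delta<h_*$ and $\kappa(h+\delta)>\gamma$. Since also $P(h+\delta)>0$, for small $\epsilon>0$ we have

$$P(h+\delta)\ge X:=\operatorname{diag}\big((\gamma+\epsilon)I,\ \epsilon I,\ 0\big).$$

Note that $XF+F^TX=0$. With $H_1=H-E^TX$, it follows that

$$q_t(v):=\int_0^t\big(v^TRv+2v^TH_1\xi\big)d\tau=J_t(v)-\xi(t)^TX\xi(t)\ge0,\qquad t\le h+\delta.\tag{8}$$

Write $\xi_k=\xi(k\delta)$, and let $v_k,u_k\in L^2(0,\delta)$ be the pieces of $v,u$ on $[k\delta,(k+1)\delta)$. Define

$$\Phi=e^{F\delta},\qquad\Gamma v=\int_0^\delta e^{F(\delta-\tau)}Ev(\tau)d\tau,\qquad(\Theta\zeta)(t)=H_1e^{Ft}\zeta,$$

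so that $\xi_{k+1}=\Phi\xi_k+\Gamma v_k$. The ranges of $\Theta$ and $\Gamma^*$ span a finite-dimensional space $\mathcal V\subset L^2(0,\delta)$ of smooth functions. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. On $\mathcal V$, define $T_i=\Theta\Phi^{i-1}\Gamma$ and $T_{-i}=T_i^*$ for $i\ge1$, and define $T_0=T_0^*$ by

$$\langle a,T_0a\rangle=\inf\{q_\delta(v):\Pi v=a\}.$$

We have

$$0\le q_{h+\delta}(v)=\sum_{k=0}^Nq_\delta(v_k)+2\sum_{0\le l<k\le N}\langle\Pi v_k,T_{k-l}\Pi v_l\rangle.$$

Taking the infimum with each $\Pi v_k$ fixed shows that $[T_{k-l}]_{k,l=0}^N\ge0$. Take $S$ and $L$ from Lemma 2, and extend $L$ by zero on $\mathcal V^\perp$. Then

$$|S|\le1,\qquad|Lv|^2\le q_\delta(v),\qquad L^*S^iL=\Theta\Phi^{i-1}\Gamma\quad(1\le i\le N).\tag{9}$$

Let $\mathcal R$ be the subspace reachable from the origin under $(\xi,\eta)\mapsto(\Phi\xi+\Gamma v,\ S\eta+SLv)$. Since $(F,E)$ is controllable, there is a matrix $\Lambda$ with $(\zeta,\Lambda\zeta)\in\mathcal R$ for all $\zeta$. The controller is

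$$\eta_0=\Lambda\xi_0,\qquad\eta_{k+1}=S(\eta_k+Lv_k),\qquad u_{k+N}=\Theta\Phi^N\xi_k-L^*S^N\eta_k\qquad(k\ge0),\tag{10}$$

with $u=0$ on $[0,h]$. The vector $Lv_k$ is computed from $y$ by integration by parts. Thus (10) is a linear, finite-dimensional, sampled-data state feedback with generalized sampling and hold. It has delay $h$ and does not use $w$. The pair $(\xi_k,\eta_k)$ always lies in $\mathcal R$.

**Lemma 8.** The controller (10) renders the plant NI with level $\gamma$.

*Proof:* Iterate the recursions for $\xi_k$ and $\eta_k$ over $N$ steps. By (9), the contributions of $v_{k-N},\dots,v_{k-1}$ to $\Theta\xi_k-L^*\eta_k$ cancel. Hence

$$u_k=\Theta\xi_k-L^*\eta_k\tag{11}$$

for $k\ge N$. If $x(0)=0$, the same cancellation gives (11) for all $k\ge0$.

Under (11), the last equation of (5) on the $k$th interval becomes

$$w=\dot m+Dv+E^TX\xi+H_1\xi^\circ+L^*\eta_k,\tag{12}$$

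where $\xi^\circ(t)=\xi(t)-e^{F(t-k\delta)}\xi_k$. Put $W=m^TM^+m+\xi^TX\xi$. For $t\in[k\delta,(k+1)\delta]$, let $v_k^t$ be $v_k$ set to zero after time $t$. Then (12) and (9) give

$$\begin{aligned}2\int_{k\delta}^tw^Tv\,d\tau&=W(t)-W(k\delta)+q_\delta(v_k^t)+2\eta_k^TLv_k^t\\&\ge W(t)-W(k\delta)+|\eta_k+Lv_k^t|^2-|\eta_k|^2.\end{aligned}\tag{13}$$

Also $|\eta_k+Lv_k|\ge|\eta_{k+1}|$. Summing (13) from rest gives $2\int_0^tw^Tv\,d\tau\ge W(t)\ge\gamma|y(t)|^2$. ∎

**Theorem 1.** Under Assumption 1, no controller with delay $h$, linear or not, renders the plant NI with a level above $\kappa(h)$. If $h\ne h_*$, every level in $(0,\kappa(h))$ is achieved by a controller of the form (10). In particular, for $h\ne h_*$, some positive level is achievable if and only if $h<h_*$.

*Proof:* **Sufficiency.** If $h\ne h_*$ and $\kappa(h)>0$, then $h<h_*$ and Lemma 8 applies.

**Necessity.** The plant is uncontrolled on $[0,h]$, so (1) at $t=h$ gives $\gamma\le\kappa(h)$. ∎

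**Theorem 2.** Under Assumption 1, the following statements hold.

1. Unless $M=M^T\ge0$ and $R\ge0$, we have $\kappa\equiv0$.
2. If $Re=0$ and $|e|=1$, then $\kappa(h)\le\max\{0,e^TKe\}$ for all $h>0$.
3. Suppose $M=M^T\ge0$ and $R>0$. Then $[0,h_*)$ is the maximal interval of existence of the solution of

$$\dot\Sigma=F\Sigma+\Sigma F^T+(E-\Sigma H^T)R^{-1}(E-\Sigma H^T)^T,\qquad\Sigma(0)=0.\tag{14}$$

In this case $\kappa(h)=1/\lambda_{\max}(\Sigma_{11}(h))$ for $0<h<h_*$, where $\Sigma_{11}$ is the leading $p\times p$ block. Consequently $\kappa(h)=\lambda_{\min}(R)/h+O(1)$ as $h\to0$.

*Proof:* Statement 1 follows from Lemma 6. For Statement 2, suppose $\kappa(h)>0$. Then $J_t(e)\ge\kappa(h)t^2$ for $t\le h$, and we let $t\to0$ in (7).

For Statement 3, let $[0,t_e)$ be the maximal interval. For $0<t<t_e$, the matrix $\Sigma(t)$ dominates the reachability Gramian of $(F-ER^{-1}H,\ ER^{-1/2})$, so it is positive definite. Direct calculation gives

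$$v^TRv+2v^TH\xi-\frac d{dt}\big(\xi^T\Sigma^{-1}\xi\big)=\big|R^{1/2}v-R^{-1/2}(E^T\Sigma^{-1}-H)\xi\big|^2.$$

Let $h<t_e$. Then $J_h(v)\ge\xi(h)^T\Sigma(h)^{-1}\xi(h)$ for $v$ vanishing near zero, and by density for all $v$.

To obtain equality, take $v=R^{-1}(E^T-H\Sigma)\psi$, where $\dot\psi=-F^T\psi+H^Tv$ and $\psi(h)$ is arbitrary. Then $\xi=\Sigma\psi$, and the integrand of (6) is $\frac d{dt}(\psi^T\xi)$. Minimizing $\zeta^T\Sigma(h)^{-1}\zeta$ with the $y$-component fixed now gives the formula for $\kappa$. Hence $t_e\le h_*$, and $P=\Sigma^{-1}$ on $(0,t_e)$.

If $t_e<h_*$, Lemma 7 would give $\Sigma(t)\le P(t_e)^{-1}$ on $(0,t_e)$, contradicting maximality. Finally, $\Sigma_{11}(h)=hR^{-1}+O(h^2)$. ∎

## IV. DELAYED CONTROL OF SYSTEMS WITH SNI UNCERTAINTY

Let $\mathbf\Delta_\gamma$ be the uncertainty class of [5]. It consists of the proper rational SNI matrices with $\Delta(\infty)\ge0$ and $\Delta(0)\le\gamma I$. Connect $\Delta$ to (4) through

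$$w=\Delta y+d,\tag{15}$$

where $d$ is an external disturbance. Let $x_\Delta$ be the state of a minimal realization of $\Delta$.

**Definition 3.** A controller *stabilizes* $\mathbf\Delta_\gamma$ if, for each $\Delta\in\mathbf\Delta_\gamma$, there are $c,\alpha>0$ such that all closed-loop solutions satisfy

$$|x(t)|\le ce^{-\alpha t}\big(|x(0)|+|x_\Delta(0)|\big)+c\int_0^te^{-\alpha(t-\tau)}|d(\tau)|d\tau.\tag{16}$$

The margin $\mu(h)$ is the supremum of the $\gamma>0$ for which some linear controller with delay $h$ stabilizes $\mathbf\Delta_\gamma$. It is zero if there are none.

The constants may depend on $\Delta$. The nominal loop is not required to be NI, or even stable. Theorem 1 therefore gives no upper bound on $\mu(h)$, and a separate argument is needed.

**Lemma 9.** If a linear controller with delay $h$ stabilizes $\mathbf\Delta_\gamma$, then $\gamma\le\kappa(h)$.

*Proof:* **Step 1: averaging.** Fix $\beta\in(0,\gamma)$, and close the loop with $\Delta_0=\beta I/(s+1)$, starting from rest. By linearity and (16),

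$$y(t)=\int_0^tg(t,\tau)d(\tau)\,d\tau,\qquad|g(t,\tau)|\le ce^{-\alpha(t-\tau)},$$

after enlarging $c$. A measurable $g$ is obtained by differentiating in $\tau$ the response to inputs that are constant on $[0,\tau]$ and zero afterwards.

Let $g_\beta$ be the impulse response of the same loop with $u=0$. If $d$ vanishes before time $\tau$, then $u$ vanishes before $\tau+h$. Hence $g(t,\tau)=g_\beta(t-\tau)$ for almost all $\tau$ with $0<t-\tau<h$.

For integers $n\ge1$, put $g_n(\sigma)=n^{-1}\int_\sigma^ng(t,t-\sigma)dt$ for $\sigma\le n$, and $g_n(\sigma)=0$ otherwise. These functions are bounded by $ce^{-\alpha\sigma}$. A subsequence therefore converges weakly in $L^2$, and against every bounded test function, to an exponentially decaying $\bar g$. We have $\bar g=g_\beta$ on $(0,h)$. Let $\bar G$ be the Laplace transform of $\bar g$.

**Step 2: test uncertainties.** Consider $\Delta_1(s)=\epsilon C_1(sI-\Omega+aI)^{-1}B_1$, of order $r$, in two cases.

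*Case 1.* Let $r=1$, $\Omega=0$, $a=\epsilon$, $C_1=e$ and $B_1=(\gamma-\beta)e^T$, where $e$ is a real unit vector.

*Case 2.* Let $r=2$, $\Omega=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}$ with $\omega>0$, and $a=\epsilon^2$. Let $C_1\ne0$ be any real $p\times2$ matrix, and let $B_1=(aI-\Omega)C_1^T$.

Both systems are NI by Lemma 1, with $Y=\gamma-\beta$ and $Y=\epsilon I$ respectively. Their DC gains are $(\gamma-\beta)ee^T$ and $\epsilon C_1C_1^T$. For small $\epsilon>0$, we thus have $\Delta_0+\Delta_1\in\mathbf\Delta_\gamma$, and the parallel realization is minimal.

Close the loop with $\Delta_0+\Delta_1$ and no external disturbance. Start the state of $\Delta_1$ at a coordinate vector, and all other states at zero. The output of $\Delta_1$ then plays the role of $d$ in Step 1. The $r$ resulting state trajectories of $\Delta_1$ are the columns of a solution of (2) with $f=B_1gC_1$. They are bounded, by (16) and the stability of $\Delta_1$. Lemma 4, along the chosen subsequence, gives

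$$\operatorname{tr}\int_0^\infty B_1\bar g(\sigma)C_1e^{-\Omega\sigma}d\sigma\le\frac{ra}\epsilon+c_1\epsilon.\tag{17}$$

Neither $\bar g$ nor $c_1$ depends on $\epsilon$, so we may let $\epsilon\to0$.

Case 1 gives $(\gamma-\beta)e^T\bar G(0)e\le1$. In Case 2, evaluate the trace in the eigenbasis $(1,\pm j)^T/\sqrt2$ of $\Omega$. With $b=C_1(1,j)^T/\sqrt2$, the limit of (17) is

$$-\omega\,b^*j\big[\bar G(j\omega)-\bar G(j\omega)^*\big]b\le0.$$

Since $b$ is an arbitrary nonzero complex vector, $\bar G$ is NI.

**Step 3: return to the plant.** Take a $C^1$ input $w$ with $w(0)=0$, and let $y$ be the response of the uncontrolled plant (4) from rest. Put $d=w-\Delta_0y$. Then $y=g_\beta*d=\bar g*d$ on $[0,h]$. Lemma 3 gives

$$2\int_0^h(w-\Delta_0y)^T\dot y\,dt\ge(\gamma-\beta)|y(h)|^2.$$

Here $w$ and $y$ do not depend on $\beta$. Letting $\beta\to0$ gives (1) at $t=h$. By density it holds for all $w\in L^2(0,h)$, so $\gamma\le\kappa(h)$. ∎

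For the converse, we must exclude undamped modes of the controller and of the zero dynamics. The subspace $\mathcal R$ serves this purpose.

**Lemma 10.** If $0<h<h_*$ and $0<\gamma<\kappa(h)$, the controller (10) stabilizes $\mathbf\Delta_\gamma$.

*Proof:* Let $\Delta\in\mathbf\Delta_\gamma$, take $Y$ from Lemma 1, and put $\chi=x_\Delta-YC_\Delta^Ty$. For $d=0$, we have $\dot\chi=A_\Delta\chi-YC_\Delta^Tv$ and $w=C_\Delta\chi+\Delta(0)y$. Hence

$$\frac d{dt}\big[\chi^TY^{-1}\chi-y^T\Delta(0)y\big]=-\chi^TQ\chi-2w^Tv,\tag{18}$$

where $Q=-Y^{-1}A_\Delta-A_\Delta^TY^{-1}\ge0$. Define

$$X_\Delta=X-\operatorname{diag}(\Delta(0),0,0),\qquad V=m^TM^+m+\xi^TX_\Delta\xi+\chi^TY^{-1}\chi.$$

Then $X_\Delta\ge\operatorname{diag}(\epsilon I,\epsilon I,0)$ and $X_\Delta F+F^TX_\Delta=0$. Under the law (11), relations (13) and (18) give

$$V(t)+|\eta_k+Lv_k^t|^2+\int_{k\delta}^t\chi^TQ\chi\,d\tau\le V(k\delta)+|\eta_k|^2.\tag{19}$$

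Under (11), the transition of $(x,x_\Delta,\eta)$ over one period is a fixed linear map. It preserves the subspace on which $(\xi,\eta)\in\mathcal R$. Suppose its restriction to this subspace has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Consider the complex solution under (11) that starts from an eigenvector at time zero. The Hermitian versions of (18) and (19) apply to it.

We first show that $v\equiv0$. If $|\lambda|>1$, then (19) forces $V(0)+|\eta_0|^2=0$, and hence $V\equiv0$ and $y\equiv0$.

If $\lambda=e^{j\omega_0\delta}$, then (19) forces $Q\chi\equiv0$. For $\omega\in\omega_0+(2\pi/\delta)\mathbb Z$, let $y_\omega$ and $\chi_\omega$ be the coefficients of $y$ and $\chi$ in the orthogonal basis $e^{j\omega t}$ of $L^2(0,\delta)$. Differentiation multiplies these coefficients by $j\omega$. So $(y_\omega,\chi_\omega)e^{j\omega t}$ is a trajectory of $\Delta$ with $Q\chi_\omega=0$. For this trajectory, (18) reads

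$$\omega\,y_\omega^*j[\Delta(j\omega)-\Delta(j\omega)^*]y_\omega=0.$$

As $\Delta$ is SNI, $y_\omega=0$ for $\omega\ne0$. Again $v\equiv0$.

It follows that $m=0$. Also $\chi=0$ and $z_b=0$, since $A_\Delta$ and $F_b$ are Hurwitz. Moreover, $\Phi\xi_0=\lambda\xi_0$ and $S\eta_0=\lambda\eta_0$. The eigenvector is nonzero, so $|\lambda|=1$. Because $S$ is a contraction, $\eta_0^*S=\lambda\eta_0^*$. Equation (12) reduces to

$$E^TX_\Delta e^{Ft}\xi_0+(L^*\eta_0)(t)=0,\qquad0<t<\delta.$$

Define $\ell(\xi,\eta)=\xi_0^*X_\Delta\xi+\eta_0^*\eta$. Using $X_\Delta e^{-Ft}=e^{F^Tt}X_\Delta$, we find, for all $\xi$, $\eta$ and $\tilde v\in L^2(0,\delta)$,

$$\begin{aligned}\ell(\Phi\xi+\Gamma\tilde v,\ S\eta+SL\tilde v)&=\lambda\ell(\xi,\eta)+\lambda\int_0^\delta\big(E^TX_\Delta e^{Ft}\xi_0+L^*\eta_0\big)^*\tilde v\,dt\\&=\lambda\ell(\xi,\eta).\end{aligned}$$

Thus $\ell$ vanishes on $\mathcal R$ and on its complexification. In particular, $\xi_0^*X_\Delta\xi_0+|\eta_0|^2=0$. The eigenvector is therefore zero, which is a contradiction.

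The restricted transition map thus has spectral radius below one. The actual loop obeys (11) for $k\ge N$, and its state grows by at most a fixed factor before then. On each sampling interval, $d$ changes $x$, $x_\Delta$ and $Lv_k$ by at most a constant times the integral of $|d|$ over that interval. Variation of constants gives (16), with the same kind of estimate for $x_\Delta$, $\eta$ and $u$. ∎

**Theorem 3.** Suppose the plant (4) satisfies Assumption 1. Then $\mu(h)\le\kappa(h)$ for all $h>0$, and

$$\mu(h)=\kappa(h)\qquad\text{for all }h>0,\ h\ne h_*.$$

For such $h$ and each $\gamma\in(0,\kappa(h))$, the class $\mathbf\Delta_\gamma$ is stabilized by a finite-dimensional sampled-data state feedback with delay $h$ that does not measure $w$.

*Proof:* Lemma 9 gives the upper bound. Lemma 10 gives equality for $h<h_*$. For $h>h_*$, both sides are zero. ∎

The three groups of plants in Section I now follow from Theorem 2.

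**Remark 1.** Without delay, the term $K_ww$ can cancel the uncertainty outright, by the choice $K_w=-I$. With a positive delay $h\ne h_*$, measuring $w$ adds nothing to the margin.

**Remark 2.** The controller (10) can be implemented by storing $\eta_k-\Lambda\xi_k$ in coordinates of the subspace $\{\rho:(0,\rho)\in\mathcal R\}$. The proof of Lemma 10 then gives exponential decay from every initial controller state, so no special initialization is needed.

## V. DELAYED FEEDBACK EQUIVALENCE TO AN OSNI SYSTEM

Without delay, a plant can be rendered NI exactly when it can be rendered OSNI [5, Corollary 1]. With delay, the two properties separate.

**Definition 4.** A controller *renders the plant OSNI with level* $\gamma$ if there is $\sigma>0$ such that, for $x(0)=0$ and all $w$ and $t$,

$$2\int_0^tw^T\dot y\,d\tau\ge\gamma|y(t)|^2+\sigma\int_0^t|\dot y|^2d\tau.\tag{20}$$

**Theorem 4.** Suppose Assumption 1 holds, $0<h<h_*$ and $0<\gamma<\kappa(h)$. The following statements are equivalent.

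1. $R>0$.
2. Some controller with delay $h$ renders the plant OSNI with level $\gamma$.
3. For some stable proper rational $K_x(s)$, the time-invariant law $u=e^{-sh}K_x(s)x$ renders the plant OSNI with level $\gamma$ and stabilizes $\mathbf\Delta_\gamma$.

*Proof:* Statement 3 implies Statement 2. If Statement 2 holds, the density argument of Lemma 6 gives $J_t(v)\ge\sigma\int_0^t|v|^2$ for $t\le h$. Then (7) gives $R\ge\sigma I$.

Now suppose $R>0$. The solution of (14) depends continuously on $R$. Hence $\delta$, $X$ and a small $\sigma>0$ can be chosen so that (8) holds with $R-3\sigma I$ in place of $R$. Construct $S$ and $L$ from this stronger inequality.

From zero initial states, $H_1\xi^\circ+L^*\eta_k$ has the form $\int_0^t\varphi(t,\tau)v(\tau)d\tau$. The kernel $\varphi$ is bounded and satisfies $\varphi(t+\delta,\tau+\delta)=\varphi(t,\tau)$. By (9), it equals $H_1e^{F(t-\tau)}E$ for $0\le t-\tau\le h$. Summing as in (13) gives, for all compactly supported $v$,

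$$\int v^T(R-3\sigma I)v\,dt+2\iint_{\tau<t}v(t)^T\varphi(t,\tau)v(\tau)\,d\tau\,dt\ge0.\tag{21}$$

Averaging over shifts of $v$ replaces $\varphi(t,\tau)$ by $\bar\varphi(t-\tau)$, where $\bar\varphi(t)=\delta^{-1}\int_0^\delta\varphi(t+\theta,\theta)d\theta$. Inequality (21) also holds for $e^{-\beta t}\bar\varphi(t)$ with $\beta>0$. To see this, apply it to $v\cos\omega t$ and $v\sin\omega t$, add the results, and integrate against the density $\beta/(\pi(\beta^2+\omega^2))$.

Polynomials times $e^{-t}$ are dense in $L^1(0,\infty)$. For small $\beta$, we can therefore choose a matrix function $\rho$ of this type so that

$$\varphi_1(t)=\begin{cases}H_1e^{Ft}E,&0\le t\le h,\\ \rho(t-h),&t>h,\end{cases}$$

is within $\sigma$ of $e^{-\beta t}\bar\varphi$ in $L^1$. By Young's inequality,

$$\int\big(v^TRv+2v^T(\varphi_1*v)\big)dt\ge\sigma\int|v|^2dt.\tag{22}$$

Equivalently, $R+\hat\varphi_1(s)+\hat\varphi_1(s)^*\ge\sigma I$ for $\operatorname{Re}s\ge0$. Choose the control law

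$$u=e^{-sh}\big(H_1e^{Fh}\xi-s\hat\rho(s)y\big).$$

From rest, the closed loop satisfies

$$w=\dot m+Dv+E^TX\xi+\varphi_1*v.\tag{23}$$

Applying (22) to truncations of $v$ proves (20).

With $\Delta\in\mathbf\Delta_\gamma$ attached, the loop is a linear retarded equation with one delay. Such an equation satisfies (16) if it has no nonzero unforced solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$ [15]. Consider such a solution. Since $(sI-F)\xi=Ev$, equation (23) holds with $\hat\varphi_1(s)v$ in place of the convolution. Combining it with (18) gives

$$2(\operatorname{Re}s)V+\sigma|v|^2\le0.$$

So $v=0$, and then $m=0$, $\chi=0$ and $z_b=0$. Now $E^TX_\Delta\xi=0$ and $F^TX_\Delta\xi=-sX_\Delta\xi$. Controllability of $(F,E)$ gives $X_\Delta\xi=0$, so $\xi=0$. The state of the stable filter $s\hat\rho(s)$ vanishes as well. This proves Statement 3. ∎

Thus, when $R>0$ and $h\ne h_*$, time variation does not increase the margin.

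## VI. ILLUSTRATIVE EXAMPLES

**Example 1.** The fourth-order plant in [5, Section VI] satisfies Assumption 1, with relative degree vector $\{1,2\}$ after an output transformation. It has

$$CB=\begin{bmatrix}1&0\\1&0\end{bmatrix}.$$

Applied from rest, the constant input $w=(1,-2)^T$ gives $w^T\dot y(0)=-1$. The work is therefore negative on short intervals, and $\kappa\equiv0$. Without delay, this plant can be stabilized against $\mathbf\Delta_\gamma$ for every $\gamma$. By Lemma 9, no linear controller with a positive delay stabilizes $\mathbf\Delta_\gamma$ for any $\gamma>0$.

**Example 2.** Consider $M\ddot y+D\dot y+Ky=u+w$, with $K=K^T$ and $R=D+D^T\ge0$. Let $M=\operatorname{diag}(0,M_2)$ with $M_2=M_2^T>0$, and let the diagonal block of $D$ facing the zero block be nonsingular. Either block of $M$ may be absent. Then Assumption 1 holds, and

$$J_h(v)=\int_0^hv^TRv\,dt+y(h)^TKy(h).$$

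For a given $y(h)$, a constant $v$ is optimal. The resulting $\kappa$ is continuous, so there is no exceptional delay, and

$$\mu(h)=\max\Big\{0,\ \lambda_{\min}\Big(K+\frac{D+D^T}{h}\Big)\Big\}\qquad\text{for all }h>0.$$

The mass does not appear. For a free mass, $\mu\equiv0$. For an undamped spring and mass, $\mu(h)=K$, which is the margin with no control at all. By Theorem 4, the latter plant cannot be rendered OSNI with any positive delay.

For the integrator $1/s$, the margin is $2/h$. In comparison, Step 2 of Lemma 9, with $\beta\to0$, shows that the static law $u(t)=-ky(t-h)$ requires $\gamma\le k$ and $k\sin\omega h\le\omega$ for all $\omega>0$. Its margin is therefore at most $1/h$.

**Example 3.** For $G(s)=(s+1)/s^2$, we may take $M=0$, $R=2$, $F=\operatorname{diag}(0,-1)$, $E=(1,1)^T$ and $H=(0,-1)$. The solution of (14) is

$$\Sigma(t)=\begin{bmatrix}\big((t+2)^3-8\big)/24&t/2\\ t/2&t/(t+2)\end{bmatrix}.$$

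Hence $h_*=\infty$ and $\mu(h)=24/\big((h+2)^3-8\big)$. Time-invariant controllers approach this value.

## VII. CONCLUSION

For the plants stabilized in [5], we have shown that the margin of delayed linear feedback against SNI uncertainty is at most the open-loop quantity $\kappa(h)$, with equality for every $h\ne h_*$ (Theorem 3). Its behaviour for small delays is governed by the inertia and damping coefficients of the inverse plant (Theorem 2). For $h<h_*$, strict damping is necessary and sufficient for delayed OSNI equivalence, and it permits time-invariant controllers (Theorem 4).

At $h=h_*$, only the upper bound has been proved. That bound uses the linearity of the controller and the arbitrarily lightly damped modes in $\mathbf\Delta_\gamma$. Robust stabilization by nonlinear controllers, and uncertainty with a known minimum damping, are not covered.
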